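\documentclass[10pt]{llncs}
\usepackage{times}
\usepackage{latexsym, amssymb, amsmath}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}}
\newcommand{\PREC}{\mbox{\sc Precedence}}
\newcommand{\ALLDIFF}{\mbox{\sc AllDifferent}}
\newcommand{\dyn}{\mathrm{dyn}}
\newcommand{\stat}{\mathrm{stat}}

\title{Static versus Dynamic Symmetry Breaking\\ for Interchangeable Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\section{Introduction}

When the $m$ values of a problem are interchangeable, like the rooms in a
timetable, a failed branch of search has up to $m!$ symmetric copies. Dynamic
methods skip these copies, whilst static methods post constraints that exclude
them. Walsh \cite[Theorem 2]{walsh} gave a problem with $n$ variables and $n+1$
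values that static methods refute without search, but on which the dynamic
GE-tree method takes exponential time.

We determine how far this separation extends. We compare shortest refutations.
The dynamic method may branch in any order, learn nogoods and apply any value
symmetry to them, but may not introduce variables. The static method uses a
variable ordering given with the problem. Our main result is that, for each
fixed $m\geq 3$, the worst case ratio of dynamic to static length is
\[ \Theta\bigl(n^{\lfloor (m-1)/2\rfloor}\bigr). \]
The gain from static symmetry breaking is thus not bounded by $m!$, nor by any
function of the number of symmetries. When $m$ may grow, we give problems that
static methods refute in polynomial time by suitable backtracking, with no
learning, but whose dynamic refutations have length $2^{n^{\Omega(1)}}$. Some
search is necessary for this: whatever static methods refute by propagation
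alone has a dynamic refutation of length $O(n^2m^2)$.

\section{Background}

Throughout, a \emph{problem} has an ordered list of variables $V_1,\ldots,V_n$,
each with domain $[m]=\{1,\ldots,m\}$, and each of its constraints is invariant
under all permutations of $[m]$. Enforcing \emph{generalized arc consistency}
(GAC) on a constraint removes the values that belong to no satisfying tuple
within the current domains.

The constraint $\PREC$ \cite{lawlee} requires every occurrence of a value $j+1$
to be preceded by an occurrence of $j$. It keeps exactly the lexicographically
least tuple in each symmetry class. Walsh \cite{walsh} compares three ways to
propagate it: lexicographical constraints for swaps of adjacent values, Puget's
decomposition \cite{puget}, and GAC. All three enforce the \emph{forward rule}:
if $j$ is absent from the domains of $V_1,\ldots,V_{i-1}$, then $j+1$ is removed
from the domain of $V_i$. Our separations need only this rule. Our simulations
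allow full GAC.

A \emph{box} is a product $B=B_1\times\cdots\times B_n$ of subsets of $[m]$. We
write $B[V=d]$ for the box of tuples in $B$ with $V=d$, and likewise for other
unary conditions. An \emph{image} of $B$ is a box
$\sigma(B)=\sigma(B_1)\times\cdots\times\sigma(B_n)$ where $\sigma$ permutes
$[m]$. A \emph{refutation} is a sequence of boxes ending in $[m]^n$, each of
which is
\begin{itemize}
\item an \emph{axiom}: some constraint is violated by every tuple in the box; or
\item a \emph{merge}: it is contained in the union of at most two earlier boxes.
\end{itemize}
In a \emph{static} refutation, $\PREC$ counts as one of the constraints. In a
\emph{dynamic} refutation it does not, but a box may also be an image of an
earlier box. For an unsatisfiable problem $P$, we write $\stat(P)$ and $\dyn(P)$
for the least lengths of these two kinds of refutation.

This is a form of resolution for constraint problems \cite{mitchell}, with
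Krishnamurthy's symmetry rule \cite{krish} in the dynamic case. If GAC prunes
$d$ from $V$ in the current domains $D$, then $D[V=d]$ is an axiom, and $D$ is a
merge of this axiom and the new domains. Branching on a variable is also undone
by merges. A clause over literals $V=d$ and $V\neq d$ is falsified by a box, and
resolving two clauses is a merge. Finally, the GE-tree method \cite{getree},
SBDS \cite{sbds}, SBDD \cite{sbdd} and symmetric nogood learning \cite{chu} use
value symmetry only to discard images of what is refuted elsewhere. Lower bounds
on $\dyn(P)$ therefore apply, up to a polynomial, to the running time of all
these methods when they exploit value symmetry.

Suppose we replace each box in a dynamic refutation by all its images. Images of
axioms are axioms and images of merges are merges, so we obtain a refutation
that makes no use of symmetry. We call this the \emph{expansion}. It shows that
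dynamic methods save at most a factor of $m!$ in length.

\section{Propagation without search}

We first show that Walsh's example, and every other example that needs no
search, becomes easy once a dynamic method can reuse nogoods.

\begin{mytheorem}\label{thm:prop}
If enforcing GAC on $\PREC$ and on the constraints of $P$ empties a domain, then
$\dyn(P)=O(n^2m^2)$.
\end{mytheorem}
\myproof
For $1\leq e_1\leq\cdots\leq e_m\leq n+1$, let $S_e$ be the box that allows each
value $j$ exactly at the positions $i\geq e_j$. A \emph{state} consists of such
a vector $e$ and domains $D_i\subseteq (S_e)_i$, such that $S_e[V_i=d]$ lies in
an already derived box whenever $d\in (S_e)_i\setminus D_i$. We start with
$e=(1,\ldots,1)$ and $D=S_e=[m]^n$. If some $D_i$ is empty, then $S_e$ can be
derived in $O(m)$ steps.

We \emph{settle} a state by applying two moves for as long as possible.
\begin{enumerate}
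\item If $e_j=e_{j+1}\leq n$ for some $j$, take the largest such $j$, remove
$j+1$ from $D_{e_j}$, and increment $e_{j+1}$.
\item Otherwise, if $e_j\leq n$ and $j\notin D_{e_j}$ for some $j$, increment
$e_j$.
\end{enumerate}
Both moves give states. In the first, the old $S_e$ is covered by the new one
and its image under the swap of $j$ and $j+1$. In the second, it is covered by
the new one and a box already derived. So the old $S_e$ can always be derived
from the new one in two steps. Settling takes at most $nm$ moves, and deletes no
solution of $\PREC$ from $D$.

In a settled state, the entries $e_j\leq n$ are strictly increasing and satisfy
$j\in D_{e_j}$. Every tuple in $D$ with $V_{e_j}=j$ for all these $j$ satisfies
$\PREC$. Such a tuple exists unless a domain is empty.

Suppose GAC can prune $d$ from $D_i$ in a settled state with no empty domain. We
show how to derive $S_e[V_i=d]$ in $O(nm)$ steps, so that the pruning gives a
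new state. If it is due to a constraint of $P$, then $D[V_i=d]$ is an axiom. We
restore the missing values of the other variables one at a time, using one merge
for each.

If it is due to $\PREC$, then $i=e_j$ and $d<j$ for some $j$, since otherwise
one of the tuples just described supports $d$. Obtain $D'$ from $D$ by removing
$j$ from $D_i$. Then $D'$ contains no solution of $\PREC$. Indeed, setting
$V_{e_l}=l$ for all $l<j$ and $V_i=d$ in such a solution would give a support
for $d$. Obtain $e'$ from $e$ by incrementing $e_j$. Then $(e',D')$ is a state,
and once settled it must have an empty domain. Retracing the settling moves, we
derive $S_{e'}$ in $O(nm)$ steps. This box contains $S_e[V_i=d]$.

We now alternate settling and pruning. Every value removed is one that GAC
removes, so a domain empties after at most $nm$ prunings. We then derive the
current $S_e$, and retrace the settling moves back to $[m]^n$.
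\myqed

\section{Simulating static methods}

With search, the simulation costs more. We could fix the position where each
value first occurs, and replay the static refutation for each choice. In fact,
it is enough to fix the position of every second value.

\begin{mytheorem}\label{thm:upper}
Let $k=\lfloor (m-1)/2\rfloor$. For every unsatisfiable problem $P$ with $n$
variables and $m$ interchangeable values, $\dyn(P)\leq n^k(\stat(P)+3m)$.
\end{mytheorem}
\myproof
Consider the sequences $z=(z_0,\ldots,z_h)$ with $1=z_0<\cdots<z_h\leq n$ and
$0\leq h\leq k$. There are at most $n^k$ of them. Let $T(z)$ be the box defined
by
\[ V_{z_g}=2g+1 \quad\mbox{and}\quad V_i\leq 2g \mbox{ for all } i<z_g
\qquad (0\leq g\leq h). \]
For $z_h\leq q\leq n$, let $T_q(z)$ require in addition that $V_i\leq 2h+2$ for
all $i\leq q$. Note that $T_{z_h}(z)=T(z)$. We give a recursive procedure that
derives $T(z)$, assuming the boxes $T_{z_g}(z_0,\ldots,z_{g-1})$ for
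$1\leq g\leq h$ have been derived.

We first derive $T_n(z)$, by intersecting it with each box of a shortest static
refutation. Merges and axioms of $P$ remain valid. Let $B$ be a non-empty
intersection of $T_n(z)$ with an axiom of $\PREC$. We claim that, for some
$1\leq g\leq h$, the value $2g$ is absent from all $B_i$ with $i<z_g$. If not,
choose for each $g$ a position $i_g<z_g$ at which $B$ allows $2g$. The
definition of $T(z)$ forces $z_{g-1}<i_g<z_g$. These positions are therefore
distinct, and some tuple in $B$ has $V_{i_g}=2g$ for every $g$. In this tuple,
the values $1,\ldots,2h+1$ first occur in order, $2h+2$ occurs only after $z_h$,
and no larger value occurs. It satisfies $\PREC$, a contradiction. For the $g$
given by the claim, swapping $2g$ and $2g+1$ maps $B$ into
$T_{z_g}(z_0,\ldots,z_{g-1})$. So $B$ lies in an image of that box, and
$T_n(z)$ takes at most $\stat(P)+h$ steps.

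Next, for $q=n,n-1,\ldots,z_h+1$, we derive $T_{q-1}(z)$ from $T_q(z)$. If
$h=k$, these boxes are equal as $2k+2\geq m$. Otherwise, we call the procedure
on $(z_0,\ldots,z_h,q)$, which is allowed since $T_q(z)$ has been derived. For
each $d\geq 2h+3$, the box $T_{q-1}(z)[V_q=d]$ is an image of
$T(z_0,\ldots,z_h,q)$. Merging these images into $T_q(z)$ one at a time gives
$T_{q-1}(z)$. We charge these steps, at most $2m$, to the longer sequence.

Finally, $[m]^n$ is obtained in at most $2m$ steps from the images of $T(1)$.
Each sequence is visited once and charged at most $\stat(P)+3m$ steps.
\myqed

\section{Hard problems}

Both of our lower bounds use one construction. It expresses clauses about the
order in which values first occur. A static method knows this order in advance.
A dynamic method has to remember evidence for it, and each piece of evidence can
lie in any of $N$ places.

Take positive integers $k,c,M,N$ and $m\geq 1+k(c+1)$. Choose $k$ disjoint
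\emph{groups} in $\{2,\ldots,m\}$. Group $g$ consists of a \emph{pivot} $p_g$
and $c$ \emph{satellites} $s_{g,1},\ldots,s_{g,c}$. The \emph{order literals}
are the complementary pairs $s_{g,l}\prec p_g$ and $p_g\prec s_{g,l}$, together
with $a\prec b$ whenever $a$ is in an earlier group than $b$. There is one
further complementary pair of literals, $y$ and $\neg y$. Let $\varphi$ be a set
of non-empty clauses over these literals, none containing a complementary pair.

The variables of the problem $P(\varphi)$ begin with $A,X_1,\ldots,X_L$, where
$L=kN(cM+c+1)$. The rest follow in any order:
\begin{itemize}
\item $R_a$, for each member $a$ of a group;
\item $F_{\lambda,0},\ldots,F_{\lambda,L}$, for each order literal $\lambda$ in
$\varphi$;
\item a \emph{chain} $U_{C,0},\ldots,U_{C,2N|C|}$, for each clause $C$ in
$\varphi$.
\end{itemize}
A \emph{link} is a pair of consecutive variables in a chain. It is \emph{broken}
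if they differ. The chain of $C$ divides into $N$ \emph{sections} of $2|C|$
consecutive links. In each section, we label the first $|C|$ links with the
literals of $C$, and the last $|C|$ links in the same way. There are four types
of constraint.
\begin{enumerate}
\item[(1)] $\ALLDIFF$ on $A$ and all the $R_a$.
\item[(2)] $F_{\lambda,0}=A$, \ $F_{\lambda,L}\neq A$, \ $U_{C,0}=A$ \ and \
$U_{C,2N|C|}\neq A$.
\item[(3)] For each link $(U,U')$ with label $\lambda=(a\prec b)$ and each
$1\leq i\leq L$, the two constraints
\begin{gather*}
U=U' \ \vee\ F_{\lambda,i-1}=F_{\lambda,i} \ \vee\ X_i=R_a,\\
U=U' \ \vee\ F_{\lambda,i}\neq A \ \vee\ X_i\neq R_b.
\end{gather*}
\item[(4)] $U=U'\vee W=W'$, for each link $(U,U')$ labelled $y$ and each link
$(W,W')$ labelled $\neg y$.
\end{enumerate}
These only test variables for equality, so all values are interchangeable. They
say that each chain has a broken link, and that a broken link labelled
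$a\prec b$ makes the value of $R_a$ occur among the $X_i$ before any occurrence
of the value of $R_b$.

The forward rule sets $A=1$. It also refutes links whose labels have the wrong
order.

\begin{mylemma}\label{lem:dead}
Suppose $A=1$, $R_b=\beta$, and all values in the domain of $R_a$ exceed
$\beta$. Suppose a link $(U,U')$ with label $\lambda=(a\prec b)$ has $U=1$, and
$1$ is not in the domain of $U'$. Then the forward rule and GAC on $P(\varphi)$
empty a domain.
\end{mylemma}
\myproof
Assume not. By (1), $\beta\neq 1$. We show by induction that propagation sets
$F_{\lambda,i}=1$ and removes $\beta$ from $X_1,\ldots,X_i$. For $i=0$, this
follows from (2). If it holds for $i-1$, then $\beta$ is absent from all
variables before $X_i$. The forward rule removes $\beta+1$, then $\beta+2$, and
so on, from all variables up to and including $X_i$. Hence $X_i=R_a$ is
impossible. The first constraint in (3) now sets $F_{\lambda,i}=1$, and the
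second removes $\beta$ from $X_i$. But $F_{\lambda,L}=1$ violates (2).
\myqed

\medskip
Given a box $D$ with $A=1$, we can \emph{scan} a chain. We branch on
$U_{C,t}\neq 1$ or $U_{C,t}=1$ for $t=1,2,\ldots$ in turn, always continuing in
the second branch until (2) fails. Correspondingly, $D$ is derived in $O(N|C|)$
steps from the boxes $D[U_{C,t-1}=1,U_{C,t}\neq 1]$, by deriving $D[U_{C,t}=1]$
for decreasing $t$.

For the lower bounds, we restrict $P(\varphi)$ to a random box $Q$. In $Q$, each
variable is either \emph{fixed} to one value or \emph{free} with two. All the
choices below are uniform and independent. We fix $A=1$ and $R_a=a$.

Divide $X_1,\ldots,X_L$ into $k$ consecutive \emph{segments}, each of $N$
consecutive \emph{windows}. A window consists of $c$ \emph{blocks} of $M$
variables, followed by a \emph{tail} of $c+1$ variables. In segment $g$, choose
one \emph{live} window. Fix the variables in earlier windows of the segment to
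$1$. Fix each variable in its later windows to a random value from among $1$ and
the members of group $g$. Fix the tail of the live window to
$p_g,s_{g,1},\ldots,s_{g,c}$. In block $l$ of the live window, choose one
variable $Y_{g,l}$ to be free with values $\{1,s_{g,l}\}$, and fix the others
to $1$.

In each chain, choose one live section. Its $2|C|-1$ interior variables are free
with values $\{1,2\}$. Fix all earlier variables in the chain to $1$, and all
later ones to $2$. To \emph{select} a link in the live section is to assign the
free variables so that this is the only broken link in the chain.

Lastly, fix $F_{\lambda,i}$ to $1$ for $i<\pi(\lambda)$, and to $2$ otherwise.
If $\lambda$ is $s_{g,l}\prec p_g$, then $\pi(\lambda)$ is the index of
$Y_{g,l}$ among the $X_i$. For any other $\lambda=(a\prec b)$, it is the index
at which $a$ appears in the tail of a live window.

In a tuple of $Q$, call $s_{g,l}\prec p_g$ \emph{true} if $Y_{g,l}=s_{g,l}$, and
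$p_g\prec s_{g,l}$ true if $Y_{g,l}=1$. Literals between groups are always true.
If $\lambda=(a\prec b)$ is true, then $X_{\pi(\lambda)}=a$ and no earlier $X_i$
equals $b$. This gives the following property.
\begin{quote}
$(*)$ Every tuple in $Q$ satisfies (1) and (2). It satisfies the constraints (3)
of any link that is unbroken or has a true label.
\end{quote}

The segments and chains are the \emph{parts} of the problem. There are
$K=k+|\varphi|$ of them. A box \emph{touches} a part if it excludes one of the
two values of some free variable in that part. It \emph{pins} $Y_{g,l}$ if it
excludes $1$ from $Y_{g,l}$. The next lemma deals with all the images of a box
at once. This matters when $m$ grows, since we cannot then afford a factor of
$m!$.

\begin{mylemma}\label{lem:random}
Fix a box $B$ and an integer $w\geq 1$. The probability that some image of $B$
meets $Q$ and touches at least $w$ parts is at most $(Km^3/N)^w$. The
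probability that some image of $B$ meets $Q$ and pins at least $w$ variables is
at most $(m^2/M)^w$.
\end{mylemma}
\myproof
Consider segment $g$, a value $v\in[m]$, and a value $u$ that is $1$ or in group
$g$. In each window where $B$ excludes $v$ from some variable, mark the first
such variable. Let $E(u,v)$ be the event that the live window has a mark, and no
marked variable in a later window of the segment is fixed to $u$. Summing over
the number $q$ of marked windows after the live one gives
\[ \Pr[E(u,v)]\ \leq\ \frac1N\sum_{q\geq 0}\Bigl(1-\frac1{c+2}\Bigr)^q
\ =\ \frac{c+2}{N}\ \leq\ \frac mN . \]
If $\sigma(B)$ meets $Q$ and touches the segment by excluding $u$, then
$E(u,\sigma^{-1}(u))$ occurs. The union of the events $E(u,v)$ has probability
at most $m^3/N$, and depends only on the choices made in this segment.

Now consider a chain. Suppose $\sigma(B)$ meets $Q$ and excludes $1$ from a free
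variable of the chain. Then the live section is the first in whose interior $B$
excludes $\sigma^{-1}(1)$ from some variable. If $\sigma(B)$ excludes $2$
instead, it is the last in whose interior $B$ excludes $\sigma^{-1}(2)$. So the
live section is one of at most $2m$ sections determined by $B$. This event has
probability at most $2m/N\leq m^3/N$. The events for different parts are
independent, and a union bound over sets of $w$ parts gives the first claim.

For the second, condition on the live windows. If $\sigma(B)$ meets $Q$ and pins
$Y_{g,l}$, then $Y_{g,l}$ is the only variable in its block from which $B$
excludes $\sigma^{-1}(1)$. It is thus one of at most $m$ variables in the block
determined by $B$. This has probability at most $m/M$, independently for each of
the $kc<m$ blocks. A union bound over sets of $w$ blocks completes the proof.
\myqed

\medskip
To show that some box touches many parts, we will walk backwards through the
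expansion of a refutation, changing one part at a time.

\begin{mylemma}\label{lem:walk}
If a merge $B$ meets $Q$, there is a variable $V$ such that each non-empty slice
$(B\cap Q)[V=d]$ lies in an earlier box. That box meets $Q$, and any part it
touches is touched by $B$ or contains $V$.
\end{mylemma}
\myproof
Let $B\subseteq B'\cup B''$. If $B\cap Q$ lies in one of these boxes, any $V$
will do. Otherwise, some variable $V'$ has a value in $B\cap Q$ that $B'$
excludes, and some $V''$ has one that $B''$ excludes. Any such $V'$ and $V''$
coincide, or else a tuple in $B\cap Q$ would avoid both boxes. Take $V$ to be
this variable. Whether a tuple of $B\cap Q$ lies in $B'$ or in $B''$ then
depends only on $V$. The last claim holds because the slice allows both values
of every free variable, other than $V$, in a part that $B$ does not touch.
\myqed

\medskip
We say that $B$ \emph{queries} $V$. We \emph{answer} with a value $d$ that
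$B\cap Q$ allows, and move to the earlier box. Any such walk from $[m]^n$ must
end at an axiom.

\section{A fixed number of values}

We can now show that the exponent in Theorem \ref{thm:upper} is exact.

\begin{mytheorem}\label{thm:fixed}
Fix $m\geq 3$, and let $k=\lfloor (m-1)/2\rfloor$. For all large $n$, there is
an unsatisfiable problem $P$ with $n$ ordered variables, $m$ interchangeable
values and constraints of arity at most $\max(m,6)$, such that $\stat(P)=O(n^2)$
and $\dyn(P)=\Omega(n^{k+2})$.
\end{mytheorem}
\myproof
Take $c=M=1$. There are $k+1$ complementary pairs of literals: one in each
group, and the pair $y,\neg y$. Let $\varphi$ contain all $2^{k+1}$ clauses with
one literal from each pair. Then $P(\varphi)$ has $\Theta(N)$ variables. We take
the largest $N$ for which it has at most $n$, and append unconstrained
variables, which $Q$ fixes to $1$, to reach $n$.

\smallskip\noindent\emph{Static refutation.}
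The box with $A\neq 1$ is an axiom. Branching on the $R_a$ leaves a constant
number of boxes $D$ that fix $A=1$ and all the $R_a$ to distinct values. In such
a box, each group has one literal $a\prec b$ with $R_a>R_b$. Let $C$ and $C'$
consist of these $k$ literals together with $y$ and $\neg y$ respectively.

Take any link $(U,U')$ in the chain of $C$ or $C'$ whose label is an order
literal. Lemma \ref{lem:dead} derives $D[U=1,U'\neq 1]$ in $O(N)$ steps, as
there are at most $nm$ prunings. Next take a link $(U,U')$ labelled $y$ in the
chain of $C$. We derive $D[U=1,U'\neq 1]$ in $O(N)$ steps by scanning the chain
of $C'$. Links labelled $\neg y$ give axioms by (4), and the other links give
subsets of boxes just derived. Finally, we derive $D$ by scanning the chain of
$C$. The total is $O(N^2)$. In particular, $P$ is unsatisfiable.

\smallskip\noindent\emph{Dynamic refutations.}
We claim that, for every $Q$, the expansion of any dynamic refutation has a box
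that meets $Q$ and touches at least $k+2$ parts. By Lemma \ref{lem:random}, it
follows that $\dyn(P)\cdot(Km^3/N)^{k+2}\geq 1$. This proves the theorem, as $K$
and $m$ are constant.

Suppose the claim fails for some $Q$. We walk backwards from $[m]^n$, keeping a
\emph{setting} of each part that the current box $B$ touches. A setting assigns
the free variables of the part values that $B\cap Q$ allows. For a chain, it
selects a link and \emph{asserts} its label. For segment $g$, it assigns
$Y_{g,1}$ and asserts the literal in group $g$ that becomes true. We ensure that
no two asserted literals are complementary. Initially no part is touched. After
each move, we discard the settings of parts that the new box does not touch.

Let $B$ query $V$. If $V$ is fixed or lies in a part with a setting, we answer
with its value. If $V=Y_{g,1}$ and segment $g$ has no setting, we give it one
that agrees with the asserted literals, and answer accordingly.

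Otherwise, $V$ is the $t$-th free variable in the chain of a clause $C$, and
this chain has no setting. We answer $1$ if $t\leq |C|$, and $2$ if not. The
first answer still lets us select any of the last $|C|$ links in the live
section, and the second any of the first $|C|$. Every literal in $C$ thus
remains available. We move to the earlier box. If it touches this chain, then it
touches at most $k$ other parts. Each of them asserts one literal, so one of the
$k+1$ pairs has no asserted literal. We select an available link labelled with
the literal of $C$ from that pair. In every case the new box allows the
settings, since it contains the slice given by our answer.

The walk ends at an axiom $B$. Given any constraint, we extend the settings to a
tuple in $B\cap Q$ that satisfies it. Parts with no setting are untouched, so we
may assign them freely within $Q$. Types (1) and (2) hold by $(*)$. If the
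constraint involves a link in a chain with no setting, we select a different
link in that chain. Otherwise, a constraint of type (4) holds as $y$ and
$\neg y$ are not both asserted. For type (3), either the link is unbroken or its
label is asserted. In the latter case, the relevant segment either has a setting
that makes the label true, or can be given one. So $(*)$ applies, and $B$ is not
an axiom after all.
\myqed

\medskip
By Theorems \ref{thm:upper} and \ref{thm:fixed}, the largest value of
$\dyn(P)/\stat(P)$ over problems with $n$ variables is
$\Theta(n^{\lfloor (m-1)/2\rfloor})$ for each fixed $m\geq 3$. Three values have
only six symmetries, yet breaking them statically can shorten a refutation by a
factor linear in $n$.

\section{An unbounded number of values}

The static refutation in the last proof reuses nogoods, and its length is
exponential in $m$. A different choice of $\varphi$ avoids both.

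We use the pebble game on a \emph{pyramid}. This directed graph has rows of
$r,r-1,\ldots,1$ vertices. Vertex $i$ in each row after the first has vertices
$i$ and $i+1$ in the previous row as its predecessors. Starting with no pebbles,
we may place a pebble on any vertex whose predecessors are all pebbled, and may
remove a pebble at any time. Cook \cite{cook} proved that any play which pebbles
the apex has at least $r$ pebbles on the graph at some point.

\begin{mytheorem}\label{thm:exp}
There is an infinite family of unsatisfiable problems $P$ with $n$ ordered
variables and $m\leq n$ interchangeable values, each having one $\ALLDIFF$
constraint and polynomially many constraints of arity at most $6$, such that:
\begin{enumerate}
\item with suitable branching, a backtracking search that enforces the forward
rule and GAC refutes $P$ in polynomial time, without learning; and
\item $\dyn(P)\geq 2^{n^{\Omega(1)}}$.
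\end{enumerate}
\end{mytheorem}
\myproof
Take the pyramid with $w+1$ rows. Number its vertices $1,\ldots,k$ row by row,
so that $k$ is the apex, and give each vertex a group. Let $c=2w$ and
$m=1+k(c+1)$. The clauses in $\varphi$ are:
\begin{enumerate}
\item[(a)] the unit clause $a\prec b$, whenever $a$ is in an earlier group than
$b$;
\item[(b)] for each vertex $g$ with predecessors $g'$ and $g''$, and all
$1\leq l',l''\leq c$,
\[ (s_{g',l'}\prec p_{g'})\ \vee\ (s_{g'',l''}\prec p_{g''})\ \vee\
\bigvee_{l=1}^{c}(p_g\prec s_{g,l}), \]
where the first two literals are omitted if $g$ is in the first row;
\item[(c)] the unit clause $s_{k,l}\prec p_k$, for each $1\leq l\leq c$.
\end{enumerate}
Let $P=P(\varphi)$ with $N=2Km^3$ and $M=2m^2$. Its size is polynomial in $w$.

\smallskip\noindent\emph{Static search.}
Call $a\prec b$ \emph{dead} if every value in the domain of $R_a$ exceeds every
value in the domain of $R_b$. Suppose all literals in some clause are dead. We
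scan its chain, and in each branch that breaks a link labelled $a\prec b$, we
try each value of $R_b$. By Lemma \ref{lem:dead}, this refutes the current node
with polynomial search.

Divide $\{2,\ldots,m\}$ into consecutive intervals $I_1,\ldots,I_k$ of $c+1$
values. We first confine the variables $R_a$ of each group $g$ to $I_g$. Suppose
this is done for the groups before $g$, so that $\ALLDIFF$ has removed their
intervals from the other groups. For each $b$ in a later group and each
$\beta\in I_g$, we branch on $R_b=\beta$. Within that branch, for each $a$ in
group $g$ and each $\alpha>\beta$, we refute $R_a=\alpha$ using (a), and remove
$\alpha$. This leaves at most $c$ values for the $c+1$ variables of group $g$,
so $\ALLDIFF$ fails. We continue with $R_b\neq\beta$. Eventually the later
groups are confined to the values above $I_g$. They need all of these, so
$\ALLDIFF$ confines group $g$ to $I_g$.

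Let $t_g=\max I_g$. For $g=1,\ldots,k$ in turn, we refute $R_{p_g}=t_g$. For
each predecessor $g'$, the value $t_{g'}$ has already been removed from
$R_{p_{g'}}$. We branch on which satellite of $g'$ takes it, noting that
$\ALLDIFF$ fails if none does. In each of the at most $c^2$ resulting cases, all
literals in a clause (b) are dead. Once $t_k$ has been removed from $R_{p_k}$,
we branch on which satellite of the apex takes it. Each case makes a clause (c)
dead. The whole search has polynomially many nodes. Propagation takes polynomial
time at each, using \cite{regin} for $\ALLDIFF$.

\smallskip\noindent\emph{Dynamic refutations.}
We show that $\dyn(P)\geq 2^{w-1}$. Suppose there is a shorter dynamic
refutation. Both bounds in Lemma \ref{lem:random} equal $2^{-w}$. So, for some
$Q$, every box in the expansion that meets $Q$ touches fewer than $w$ parts and
pins fewer than $w$ variables.

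We walk backwards from $[m]^n$, keeping a selected link in each chain that the
current box $B$ touches. We also keep a set $H$ of satellites, at most one from
each group, which is initially empty. This set assigns \emph{all} the $Y_{g,l}$:
we put $Y_{g,l}=1$ if $s_{g,l}\in H$, and $Y_{g,l}=s_{g,l}$ otherwise. We
maintain three conditions.
\begin{enumerate}
\item[(i)] $B\cap Q$ allows all these values.
\item[(ii)] Every selected link has a true label.
\item[(iii)] For each $s_{g,l}\in H$, either $B$ touches segment $g$, or a
selected link has the label $p_g\prec s_{g,l}$.
\end{enumerate}
Each touched part accounts for at most one member of $H$ in (iii), so $|H|<w$.
We regard a vertex as pebbled when its group has a member in $H$. As we will
see, the changes to $H$ form a legal play with at most $w$ pebbles. By Cook's
theorem, the apex is therefore never pebbled.

We can always select a link in one further chain, say that of $C$, whilst
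preserving the three conditions. If $C$ has a true literal, we select a link
with that label. Otherwise, $C$ is not of type (a), and it is not of type (c)
because the apex has no pebble. So $C$ is a false clause of type (b). Its vertex
$g$ has no pebble, and all predecessors of $g$ are pebbled. For fewer than $w$
indices $l$, the box $B$ pins $Y_{g,l}$. For fewer than $w$ indices $l$, a
selected link has the label $s_{g,l}\prec p_g$. As $c=2w$, some $l$ is of
neither kind. We add $s_{g,l}$ to $H$, and select a link labelled
$p_g\prec s_{g,l}$. This preserves the conditions, and is a legal placement that
leaves at most $w$ pebbles.

Let $B$ query $V$. If $V$ is in a chain with no selected link, we first select
one in this way. We answer with the value of $V$, and move to the earlier box.
We discard the selections in chains that it does not touch. We then remove from
$H$ each satellite that violates (iii). Such a removal preserves (i) because the
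segment is untouched, and (ii) because the one literal it falsifies labels no
selected link.

The walk ends at an axiom $B$ for some constraint. There are no constraints of
type (4), so it involves at most one chain. We select a link in that chain if
none is selected yet, and assign the remaining free variables arbitrarily. By
(i), (ii) and $(*)$, this gives a tuple in $B$ that satisfies the constraint, a
contradiction.
\myqed

\medskip
By Theorem \ref{thm:prop}, the polynomial search in this result cannot be
replaced by propagation alone.

\section{Related work}

Law and Lee defined value precedence \cite{lawlee}, and Puget broke value
symmetry by ordering first occurrences \cite{puget}. The closest result to ours
is Walsh's separation of these methods from the GE-tree method \cite{walsh}. It
uses an unbounded number of values and does not consider nogood learning. Chu
{\it et al.} showed that symmetric nogood learning can exploit redundancies that
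static methods miss \cite{chu}. Theorem \ref{thm:exp} shows that it still cannot
simulate them for value symmetry. Katsirelos and Walsh post static constraints
during search \cite{kw}. Such hybrid methods are outside our lower bounds.

Krishnamurthy added a symmetry rule to resolution \cite{krish}. Urquhart
\cite{urquhart}, Szeider \cite{szeider} and, recently, Gaevoy \cite{gaevoy}
proved lower bounds and separations for variants of this rule. Ben-Israel {\it
et al.} showed that breaking local symmetries can shorten refutations
exponentially, compared to systems that have no symmetry rule \cite{bbk}.
Ko{\l}odziejczyk and Thapen proved that extended resolution, which introduces
variables, simulates a lexicographical constraint for a single symmetry
\cite{kt}. We know of no earlier tight bound on the gap between static and
dynamic methods for a fixed group of symmetries.

Our lower bounds adapt established tools. Eliminating wide clauses by a random
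restriction follows Beame and Pitassi \cite{bp}. Atserias {\it et al.} obtained
bounds of the form $n^{\Omega(w)}$ by hiding a small formula at random inside a
large one \cite{aln}. The backward walks are adversary strategies in the sense
of Pudl\'ak \cite{pudlak}. Clauses (b) and (c) form a pebbling formula of the
kind studied by Ben-Sasson {\it et al.} \cite{biw}.

\section{Conclusion}

We have compared static symmetry breaking for interchangeable values with
dynamic methods that reuse symmetric nogoods over the original variables. The
latter shorten refutations by a factor of at most $m!$. For fixed $m\geq 3$,
static methods with a suitable variable ordering can beat them by a factor of
order $n^{\lfloor (m-1)/2\rfloor}$, and by no more. When $m$ grows, the gap
reaches $2^{n^{\Omega(1)}}$ even if only the dynamic method learns. It is
polynomial whenever the static method needs no search.

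\begin{thebibliography}{99}

\bibitem{aln} A. Atserias, M. Lauria, J. Nordstr\"om. Narrow proofs may be
maximally long. ACM Transactions on Computational Logic 17(3), 2016.

\bibitem{bp} P. Beame, T. Pitassi. Simplified and improved resolution lower
bounds. FOCS 1996.

\bibitem{bbk} S. Ben-Israel, E. Ben-Sasson, D. Karger. Breaking local symmetries
can dramatically reduce the length of propositional refutations. ECCC TR10-068,
2010.

\bibitem{biw} E. Ben-Sasson, R. Impagliazzo, A. Wigderson. Near optimal
separation of tree-like and general resolution. Combinatorica 24(4), 2004.

\bibitem{chu} G. Chu, P. Stuckey, M. Garcia de la Banda, C. Mears. Symmetries
and lazy clause generation. IJCAI 2011.

\bibitem{cook} S. Cook. An observation on time-storage trade off. Journal of
Computer and System Sciences 9(3), 1974.

\bibitem{sbdd} T. Fahle, S. Schamberger, M. Sellmann. Symmetry breaking. CP 2001.

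\bibitem{gaevoy} N. Gaevoy. The power of small symmetries. arXiv:2606.25895,
2026.

\bibitem{sbds} I. Gent, B. Smith. Symmetry breaking in constraint programming.
ECAI 2000.

\bibitem{kw} G. Katsirelos, T. Walsh. Posting static symmetry breaking
constraints dynamically. 2009.

\bibitem{kt} L. Ko{\l}odziejczyk, N. Thapen. The strength of the dominance rule.
arXiv:2406.13657, 2024.

\bibitem{krish} B. Krishnamurthy. Short proofs for tricky formulas. Acta
Informatica 22, 1985.

\bibitem{lawlee} Y. Law, J. Lee. Global constraints for integer and set value
precedence. CP 2004.

\bibitem{mitchell} D. Mitchell. Resolution and constraint satisfaction. CP 2003.

\bibitem{pudlak} P. Pudl\'ak. Proofs as games. American Mathematical Monthly
107(6), 2000.

\bibitem{puget} J.-F. Puget. Breaking all value symmetries in surjection
problems. CP 2005.

\bibitem{regin} J.-C. R\'egin. A filtering algorithm for constraints of
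difference in CSPs. AAAI 1994.

\bibitem{getree} C. Roney-Dougal, I. Gent, T. Kelsey, S. Linton. Tractable
symmetry breaking using restricted search trees. ECAI 2004.

\bibitem{szeider} S. Szeider. The complexity of resolution with generalized
symmetry rules. Theory of Computing Systems 38(2), 2005.

\bibitem{urquhart} A. Urquhart. The symmetry rule in propositional logic.
Discrete Applied Mathematics 96--97, 1999.

\bibitem{walsh} T. Walsh. Breaking value symmetry. CP 2007. arXiv:0903.1146.

\end{thebibliography}

\end{document}
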